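\documentclass[onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\B}[1]{B^{[#1]}}
\newcommand{\Solve}{\textup{\texttt{Solve}}}

\begin{document}

\title{Deterministic Constraints Consensus in Almost Linear Time:
Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed abstract program, each of $n$ nodes holds one constraint of an LP-type problem of combinatorial dimension $\delta$. Notarstefano and Bullo proved that constraints consensus solves such programs in finite time on jointly strongly connected digraphs. Their analysis yields a bound of order $n^\delta D$ rounds, where $D$ is the time needed to flood the network. We give a deterministic algorithm with the same convergence guarantees that stores and transmits $O(\delta)$ constraints and finishes in $O(nD\log^*n)$ rounds, for every fixed $\delta$. We also prove that every deterministic algorithm with bounded messages needs $\Omega(nD)$ rounds, already for $\delta=2$. With memory for $n^\varepsilon$ constraints, the two bounds match.
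\end{abstract}

\section{Introduction}

This paper is about the worst-case time in which processors with little memory can solve an abstract optimization program. Abstract, or LP-type, programs~\cite{MSW} are defined by two axioms and include linear programming and many geometric problems. Notarstefano and Bullo~\cite{NB} assigned one constraint to each of the $n$ nodes of a time-dependent digraph, and introduced \emph{constraints consensus}, in which neighbors repeatedly exchange and merge candidate bases of $\delta$ constraints. Their main theorem~\cite[Theorem~IV.4]{NB} says that all candidate bases become optimal in finite time if the digraph is jointly strongly connected. By counting bases they bound the completion time by $n^{\delta+1}$; the same count gives $O(n^\delta D)$ rounds when information crosses the network in $D$ rounds. Their simulations suggest that the average time grows only linearly with $n$.

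Three lines of earlier work are relevant. First, constraint exchange has been extended to degenerate linear programs~\cite{BNBA}, to convex and robust programs~\cite{BNA}, and to random convex programs~\cite{CSBC}. These works address particular problem classes. For general abstract programs and deterministic nodes with bounded memory, we know of no published time bound whose exponent is independent of $\delta$.

A second line uses randomization. Clarkson's reweighting method~\cite{Clarkson}, which can be analyzed with the sampling lemma of G\"artner and Welzl~\cite{GW}, needs $O(\delta\log n)$ iterations in expectation. Hinnenthal, Scheideler and Struijs~\cite{HSS} obtain $O(\delta\log n)$ rounds when nodes can contact uniformly random partners. Assadi, Karpov and Zhang~\cite{AKZ} give trade-offs between rounds and communication in the presence of a coordinator. These bounds hold with high probability. Our lower bound shows that bounds which hold with certainty must be far larger.

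The third line concerns deterministic sequential algorithms. Chazelle and Matou\v{s}ek~\cite{CM} derandomize Clarkson's approach in linear time. They need the sets of violated constraints to have bounded VC-dimension and to be efficiently enumerable, which the two axioms do not provide. For the related model of unique sink orientations of grids, Barba et al.~\cite{BMNT} and Sun, Zhang and Zhang~\cite{SZZ} treat dimension two, and~\cite{SZZ} obtains $O(n^{\lceil\delta/2\rceil})$ vertex queries in dimension $\delta$.

Our first contribution is a deterministic algorithm, \emph{sweeping constraints consensus}, that satisfies all conclusions of~\cite[Theorem~IV.4]{NB} and has completion time
\[
O\big(\lceil n/b\rceil\,D\log^*n\big)
\]
for every abstract program of fixed dimension $\delta$, degenerate or not. Here $b\ge1$ is a design parameter, and memories and messages hold $O(b\delta)$ constraints; the regime of~\cite{NB} is $b=1$. The nodes know neither $n$ nor $D$. On time-independent undirected graphs, a variant takes $O(n\log^*n)$ rounds in total. The method rests on a fractional Helly theorem whose test sets can all be evaluated while only $O(n)$ constraints are broadcast. It is combined with a reweighting rule under which the weight of an optimal constraint grows like a tower of exponentials.

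Our second contribution is a lower bound of $\Omega(nD/b)$ rounds for all deterministic algorithms that send $b$ constraints per message. It holds for $\delta=2$ and with unlimited memory. Thus the algorithm is optimal up to the factor $\log^*n$, and we remove this factor when a node may store $n^\varepsilon$ constraints.

The improvement has a price. The algorithm uses a round counter and the node identifiers, which belong to the network model of~\cite{NB} but are not needed by the algorithm there. It also compares the values of sets that are not nested, and its constants grow very quickly with $\delta$. We make no claim about the average time of the unmodified algorithm, which is the subject of~\cite[Conjecture~IV.7]{NB}.

\subsubsection*{Paper organization}
Section~\ref{sec:abstract} reviews abstract programs and proves the Helly-type theorem. Section~\ref{sec:network} describes the network and our communication primitive. Section~\ref{sec:main} presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bound.

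\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The number $\log^*n$ counts the applications of $\log_2$ that bring $n$ down to at most $1$. Implicit constants may depend on $\delta$, except in the bounds $O(\delta)$ and $O(b\delta)$, where they are absolute. A \emph{subcube} of $\Sigma^k$ is obtained by fixing some coordinates; the others are \emph{free}, and their number is its dimension. If $|U|\ge|A|$, a \emph{cyclic map} $U\to A$ lists $U$ in order and runs cyclically through $A$. Its fibers have between $|U|/(2|A|)$ and $2|U|/|A|$ elements.

\section{Abstract optimization}
\label{sec:abstract}

\subsection{Problem setup}

An \emph{abstract program} $(H,\phi)$ consists of a finite set $H$ of constraints and a map $\phi$ from $2^H$ to a linearly ordered set with least element $-\infty$. For $F\subseteq G\subseteq H$ it satisfies:
\begin{enumerate}
\item \emph{Monotonicity:} $\phi(F)\le\phi(G)$.
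\item \emph{Locality:} if $-\infty<\phi(F)=\phi(G)$, then every violator of $G$ is a violator of $F$.
\end{enumerate}
Here $h$ \emph{violates} $G$ if $\phi(G\cup\{h\})>\phi(G)$. By the two axioms, nested sets of equal value above $-\infty$ have the same violators. A \emph{basis} of $G$ is a minimal $B\subseteq G$ with $\phi(B)=\phi(G)>-\infty$, and a \emph{solution} is a basis of $H$. The \emph{combinatorial dimension} is the largest size of a basis. Throughout, $\delta\ge2$ is a known upper bound on it.

It is convenient to eliminate the exception for $-\infty$. We call $\psi$ a \emph{proper program} on a finite set $E$ if it satisfies both axioms without that exception, and every $G\subseteq E$ has a subset of at most $\delta$ elements with the same value. Such a subset is a \emph{witness} of $G$. The value of a tuple is the value of its set of entries.

\begin{lemma}[Derived programs]
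\label{lem:derived}
If $\phi(B_0)>-\infty$, then $G\mapsto\phi(B_0\cup G)$ is a proper program on $H$. Moreover, every proper program $\psi$ on $E$ has the following properties:
\begin{enumerate}
\item if no element of $G$ violates $F$, then $\psi(F\cup G)=\psi(F)$;
\item for subsets $Z$ and $(G_u)_{u\in\Omega}$ of $E$, the map $U\mapsto\psi(Z\cup G_U)$, where $G_U=\bigcup_{u\in U}G_u$, is a proper program on $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
All supersets of $B_0$ have value above $-\infty$. If $B$ is a basis of $B_0\cup G$, then $B\setminus B_0$ is a witness of $G$. This proves the first claim.

Fact (i), which is~\cite[Lemma~II.3]{NB}, follows from locality by adding the elements of $G$ one at a time.

In (ii), monotonicity is clear. Let $U\subseteq U'$ have equal values and let $u$ violate $U'$. By (i), some $h\in G_u$ violates $Z\cup G_{U'}$. Then $h$ violates $Z\cup G_U$, so $u$ violates $U$. Finally, a witness of $Z\cup G_U$ is covered by $Z$ and at most $\delta$ sets $G_u$ with $u\in U$.
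\end{proof}

\subsection{A fractional Helly theorem for subcubes}

For a proper program $\psi$ on $E$, we call $v$ an \emph{$\alpha$-bound} if $\psi(F)\le v$ for some $F\subseteq E$ with $|F|\ge(1-\alpha)|E|$. Define the increasing concave function
\[
g(p)=4\delta^2p^{1/\delta}.
\]
The first part of the next lemma is a form of the fractional Helly theorem~\cite{KL}. Its proof is the sampling argument of~\cite{GW}; see~\cite{ES} for a related use.

\begin{lemma}[Independent and dependent samples]
\label{lem:sample}
Let $p$ be the probability that $\delta$ independent uniform elements of $E$ have value greater than $v$.
\begin{enumerate}
\item If $\alpha=4\delta p^{1/\delta}<1$, then $v$ is an $\alpha$-bound.
\item If each of $y_1,\dots,y_\delta$ is uniform on $E$, with any joint law, then $\Pr\{\psi(y_1,\dots,y_\delta)>v\}\le g(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $p=0$, a witness of $E$ shows that $\psi(E)\le v$. Otherwise let $r=\lfloor(2p)^{-1/\delta}\rfloor$; the condition $\alpha<1$ implies $r\ge\delta$. Draw independent uniform $x_1,\dots,x_{r+1}$ and let $R=\{x_1,\dots,x_r\}$. By the existence of witnesses,
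\[
\Pr\{\psi(R)>v\}\le\tbinom r\delta p\le\tfrac12 .
\]
There are at most $\delta$ positions in $(x_1,\dots,x_{r+1})$ whose deletion lowers the value. By symmetry, $x_{r+1}$ violates $R$ with probability at most $\delta/(r+1)$. Hence some $R$ with $\psi(R)\le v$ is violated by at most a fraction $2\delta/(r+1)\le\alpha$ of $E$. Its non-violators form a set of value $\psi(R)$ by Lemma~\ref{lem:derived}(i). This proves (i).

For (ii), note that $g(p)=\delta\alpha$, so we may assume $\alpha<1$. The value can exceed $v$ only if some $y_l$ lies outside the set given by (i), and this has probability at most $\delta\alpha$.
\end{proof}

Fix $\sigma\in(0,1)$ and let $\rho=\sigma k$ be an integer. We let $\XX(\Sigma^k)$ be the list of all $(C;u_1,\dots,u_\delta)$ in which $C$ is a subcube of dimension $\rho$ and $u_1,\dots,u_\delta\in C$. We call its members \emph{local tuples}. Each entry $u_l$ of a random local tuple is uniform on $\Sigma^k$, and
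\begin{equation}
\label{eq:count}
|\XX(\Sigma^k)|\le\tbinom k\rho\,|\Sigma^k|^{1+\delta\sigma}.
\end{equation}

\begin{theorem}[Local tuples suffice]
\label{thm:helly}
For every $\alpha\in(0,1)$ there are $\gamma(\alpha)\in(0,\alpha]$ and $k_0(\alpha)$, depending only on $\alpha,\delta,\sigma$, with the following property. Let $k\ge k_0(\alpha)$, let $\Sigma$ be any nonempty finite alphabet, and let $\psi$ be a proper program on $\Sigma^k$. If at most a fraction $\gamma(\alpha)$ of the local tuples have value greater than $v$, then $v$ is an $\alpha$-bound.
\end{theorem}
\begin{proof}
Call a tuple \emph{bad} if its value exceeds $v$. Let $p$ be the fraction of bad tuples among all $\delta$-tuples, and $p_{\rm loc}$ the fraction among local tuples. We bound $p$ in terms of $p_{\rm loc}$ in three steps.

Choose independent uniformly random maps $f_1,\dots,f_k:\ZZ_\delta\to\Sigma$, and let $f:\ZZ_\delta^k\to\Sigma^k$ apply them coordinatewise. For each $f$, the map $U\mapsto\psi(f(U))$ is a proper program. Put $\theta=1-\delta^{1-\delta}$. Let $Q_j$ be a random subcube of $\ZZ_\delta^k$ in which each coordinate, independently, is free with probability $\theta^j$ and otherwise has a uniform fixed value. Let $p_j$ be the probability that $f$ maps $\delta$ independent uniform points of $Q_j$ to a bad tuple.

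First, take $z$ uniform in $\ZZ_\delta^k$ and set $y_l=z+(l,\dots,l)$ for $l\in[\delta]$. Any two of these points differ in every coordinate, so their images under the random map $f$ are independent and uniform. For fixed $f$, each $y_l$ is uniform on $Q_0=\ZZ_\delta^k$. Lemma~\ref{lem:sample}(ii) and Jensen's inequality give
\begin{equation}
\label{eq:first}
p\le g(p_0).
\end{equation}

Second, let $x_1,\dots,x_\delta$ be independent uniform points of $Q_j$, and let $Q'$ be the smallest subcube containing them. A free coordinate of $Q_j$ stays free in $Q'$ with probability $\theta$, independently of the others, and fixed values are uniform. Thus $Q'$ has the law of $Q_{j+1}$. The law of $(x_1,\dots,x_\delta)$ is invariant under common translations, and translations along the free coordinates of a subcube $Q$ preserve the event $Q'=Q$. Hence, given $f$ and $Q'=Q$, each $x_l$ is uniform on $Q$. Applying Lemma~\ref{lem:sample}(ii) inside $Q$ and averaging, we obtain
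\begin{equation}
\label{eq:second}
p_j\le g(p_{j+1}).
\end{equation}

Third, fix $m$ with $\theta^m\le\sigma/2$ and draw the $x_l$ from $Q_m$. By Hoeffding's inequality, $\dim Q_m>\rho$ has probability at most $e^{-\sigma^2k/2}$. Condition on $\dim Q_m\le\rho$, and extend the free coordinates of $Q_m$ uniformly at random to a set $J$ of size $\rho$. Let $C\subseteq\Sigma^k$ be the subcube with free coordinates $J$ that contains $f(Q_m)$. The set $J$ is uniform and, given $J$, each $f(x_l)$ is uniform on $\Sigma^k$. Therefore $C$ is a uniform subcube of dimension $\rho$ and, given $C$, each $f(x_l)$ is uniform on $C$. Applying Lemma~\ref{lem:sample}(ii) inside $C$ and averaging gives
\begin{equation}
\label{eq:third}
p_m\le e^{-\sigma^2k/2}+g(p_{\rm loc}).
\end{equation}

The number $m$ depends only on $\delta$ and $\sigma$, and $g$ is continuous with $g(0)=0$. By \eqref{eq:first}--\eqref{eq:third}, we have $4\delta p^{1/\delta}\le\alpha$ once $k$ is large enough and $p_{\rm loc}$ is small enough. Lemma~\ref{lem:sample}(i) completes the proof.
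\end{proof}

It matters that $k$ does not depend on $|\Sigma|$. The number of local tuples is superlinear, but each element lies in only a constant number $\binom k\rho$ of the subcubes that carry them.

\section{Network models}
\label{sec:network}

\subsection{Digraphs and flooding time}

We use the synchronous model of~\cite{NB}. The nodes have identifiers $1,\dots,n$. In round $t=1,2,\dots$, messages travel along the edges of a digraph $\GG(t)$, and then the nodes update their states. The network is \emph{jointly strongly connected} if $\bigcup_{\tau\ge t}\GG(\tau)$ is strongly connected for every $t$.

An integer $D$ is a \emph{flooding time} if, in any $D$ consecutive rounds, information can travel from any node to any other, crossing at most one edge per round. For a time-independent strongly connected digraph, the least flooding time is the diameter. A \emph{flooding} is a period of $D$ rounds. It suffices to distribute one item, or to agree on the largest of the items held by the nodes.

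A node accesses $\phi$ by comparing the values of sets of constraints that it holds. Memory bounds do not include the buffers for the messages of the current round.

\subsection{Sweeps}

In this subsection the nodes know $n$ and share a proper program $\psi$ on $H$. A \emph{record} consists of at most $\delta$ constraints and $O(\log n)$ bits.

\begin{definition}[Sweep]
A sweep uses a tape of $O(n)$ slots, whose format is known to all nodes. Each slot holds one record. It is either a \emph{data slot}, which has at most one writer, or a \emph{result slot}. Every node makes three passes from left to right, keeping $O(\delta)$ constraints and $O(\log n)$ bits:
\begin{enumerate}
\item it fills its data slots, using its state at the start of the sweep;
\item it reads the data slots and may submit a record to each result slot that it passes; the slot keeps the submission of largest $\psi$-value, with ties broken by identifier;
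\item it reads the completed tape and computes its new state.
\end{enumerate}
\end{definition}

For example, if every node publishes one record, then in one sweep each node can compute sums, counts, and the rank of its own record.

\begin{lemma}[Cost of a sweep]
\label{lem:sweep}
\leavevmode
\begin{enumerate}
\item If the nodes share a flooding time, a sweep takes $O(\lceil n/b\rceil)$ floodings, with $O(b)$ records per node and per message.
\item On a time-independent undirected graph with a given rooted spanning tree, a sweep takes $O(n)$ rounds, with three records per message.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), treat the tape in groups of $b$ consecutive slots and run the three passes side by side. One flooding distributes the data slots of a group. A second one computes the maximum in each of its result slots.

For (ii), the root sends out one slot per round, and each slot follows the depth-first tour of the tree three times. A node performs pass $l$ on a slot at its first visit in tour $l$. A tour has $2(n-1)$ steps and uses each directed tree edge once. Hence each directed edge carries at most three slots per round, and the last slot returns after $O(n)$ rounds.
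\end{proof}

The next lemma lets the network act as one large memory. A \emph{batch} is a run of data slots, each holding at most one constraint. A \emph{query} is a nonempty set of slots of one batch, specified by the tape format.

\begin{lemma}[Batch evaluation]
\label{lem:batch}
Suppose that each batch has at most $n^{1/\delta}$ slots, and that there are $O(n)$ slots and queries in total. In one sweep, every node can read a witness of each query, together with the slots it came from.
\end{lemma}
\begin{proof}
Follow each batch by one result slot for each of its queries. The batch has at most $n$ ordered $\delta$-tuples of slots, with repetition allowed. Node $i$ copies the contents of the $i$th tuple and submits them to every query that contains this tuple. It discards the copy before the next batch. The best submission to a query is a witness of it.
\end{proof}

\section{Distributed abstract optimization}
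\label{sec:main}

\subsection{Problem statement}

Node $i$ holds the constraint $h_i$ of $H=\{h_1,\dots,h_n\}$. As in~\cite[Theorem~IV.4]{NB}, at least one node starts with a candidate basis of value above $-\infty$, which we call a \emph{seed}. The \emph{completion time} is the first round from which on every node holds a solution.

We first design a procedure \Solve{} for nodes that know $n$ and share a seed $B_0$. Within \Solve, values, witnesses and violators refer to the proper program $\psi(G)=\phi(B_0\cup G)$.

Set
\[
L=5\delta,\qquad \eta=1/L,\qquad \sigma=\eta/(2\delta),\qquad \beta=1/(32\delta).
\]
Let $k$ be a constant multiple of $2\delta L$, to be fixed in the proof of Proposition~\ref{prop:select}, and let $\rho=\sigma k$. Define
\[
q=\lfloor n^{(1-3\eta)/k}\rfloor,\qquad q'=\lfloor n^{\eta/k}\rfloor,\qquad \Omega=[q]^k,\qquad \Omega'=[q']^k .
\]
Thus $N=|\Omega|=\Theta(n^{1-3\eta})$ and $N'=|\Omega'|=\Theta(n^\eta)$. We assume that $n$ exceeds a suitable constant. For smaller $n$, \Solve{} lists all $\delta$-tuples of constraints on one tape, and each node returns the best one together with $B_0$.

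A \emph{layout of width $w$} is a family of \emph{blocks} $(G_u)_{u\in\Omega}$, each with $w$ positions. Each position holds one constraint, and repetitions are allowed. We require that node $i$ can decide, from $O(\log n)$ bits of its state, whether a given position of a given block holds $h_i$.

\subsection{Satisfying most blocks}

Our main subroutine chooses $\delta$ small sets in succession. Each must have high value compared with most blocks, and must not destroy this property for the earlier choices.

\begin{proposition}[Block selection]
\label{prop:select}
Given a layout of width $O(n/N)$, in $O(1)$ sweeps all nodes learn a set $R$ of at most $\delta$ constraints such that at most $\beta N$ blocks contain a violator of $R$.
\end{proposition}
\begin{proof}
The proof has five steps.

\emph{Step 1: the invariant.}
We choose sets $S_1,\dots,S_\delta$ of at most $\delta$ constraints each. Write
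\[
T_j=\bigcup_{l\le j}S_l,\qquad v_j=\psi(T_j),\qquad Z_{j,i}=\bigcup_{l\le j,\ l\ne i}S_l .
\]
We use constants $\alpha_j\in(0,1)$, where $\alpha_\delta=\beta/\delta$ and the others are defined in Step~4. After stage $j$ we require that, for each $i\le j$, there is $F_i\subseteq\Omega$ with
\begin{equation}
\label{eq:inv}
|F_i|\ge(1-\alpha_j)N,\qquad \psi(Z_{j,i}\cup G_{F_i})\le v_i .
\end{equation}
The sets $F_i$ may change between stages and are never computed.

Suppose that \eqref{eq:inv} holds for $j=\delta$. Let $F=\bigcap_iF_i$, so that $|F|\ge(1-\beta)N$, and let $Y$ be a witness of $T_\delta\cup G_F$. If $Y\not\subseteq T_\delta$, then at most $\delta-1$ elements of $Y$ lie in $T_\delta$. Hence $Y\subseteq Z_{\delta,i}\cup G_F$ for some $i$, and $\psi(Y)\le v_i\le v_\delta$. If $Y\subseteq T_\delta$, then also $\psi(Y)\le v_\delta$. Thus $\psi(T_\delta\cup G_F)=\psi(T_\delta)$, and any witness $R$ of $T_\delta$ has the required property.

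\emph{Step 2: candidates.}
Consider stage $j$. Number the local tuples of $\Omega$ by $a\in[M]$, and let $U_a\subseteq\Omega$ be the set of entries of tuple $a$. By \eqref{eq:count}, $M=O(Nn^{\eta/2})$, so $M\le NN'\le n$. For each $a$, compute a witness $R^a$ of $T_{j-1}\cup G_{U_a}$, and let $S^a\subseteq G_{U_a}$ be the part of it taken from the blocks. Then $R^a$ is also a witness of $T_{j-1}\cup S^a$.

Put $\gamma_j=\gamma(\alpha_j)$. Order the indices $a$ by $\psi(R^a)$, breaking ties by index, and call the top $\lceil\gamma_jM\rceil$ of them \emph{high}. If $a$ is high, at most $\gamma_jM$ indices have larger value. Theorem~\ref{thm:helly}, applied to $U\mapsto\psi(T_{j-1}\cup G_U)$, then shows that the choice $S_j=S^a$ satisfies \eqref{eq:inv} for $i=j$.

Call an interval $A\subseteq[M]$ \emph{$\lambda$-safe} if, for each $i<j$, there are $A_i\subseteq A$ and $F_i\subseteq\Omega$ with $|A_i|\ge(1-\lambda)|A|$, $|F_i|\ge(1-\lambda)N$ and
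\begin{equation}
\label{eq:safe}
\psi\Big(Z_{j-1,i}\cup G_{F_i}\cup\bigcup_{a\in A_i}S^a\Big)\le v_i .
\end{equation}
The interval $[M]$ is $\delta\alpha_{j-1}$-safe. Indeed, take $F_i$ from the previous stage and $A_i=\{a:U_a\subseteq F_i\}$, and recall that the entries of a random local tuple are uniform. On the other hand, if $\{a\}$ is $\alpha_j$-safe, then $A_i=\{a\}$, so $S_j=S^a$ satisfies \eqref{eq:inv} for all $i<j$. It remains to find a high index $a$ for which $\{a\}$ is $\alpha_j$-safe.

\emph{Step 3: testing safety.}
For $\lambda\in(0,1)$, put $\lambda^*=\gamma(\lambda/2)/(3\delta)$. Identify $\Omega\times\Omega'$ with $([q]\times[q'])^k$, and let $\kappa:\Omega\times\Omega'\to A$ be a cyclic map. For $i<j$, define a proper program on $\Omega\times\Omega'$ by
\[
\psi_i(U)=\psi\Big(Z_{j-1,i}\cup\bigcup_{(u,u')\in U}\big(G_u\cup S^{\kappa(u,u')}\big)\Big).
\]
The \emph{$\lambda$-test} accepts $A$ if, for each $i<j$, at most a fraction $\gamma(\lambda/2)$ of the local tuples of $\Omega\times\Omega'$ have $\psi_i$-value above $v_i$.

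Every $\lambda^*$-safe interval is accepted. Indeed, the pairs with $u\notin F_i$ or $\kappa(u,u')\notin A_i$ form a fraction at most $3\lambda^*$ of $\Omega\times\Omega'$. So at most a fraction $3\delta\lambda^*$ of the local tuples contain such a pair, and all others have value at most $v_i$ by \eqref{eq:safe}.

Every accepted interval is $\lambda$-safe. Indeed, Theorem~\ref{thm:helly} gives a set $U$ that misses at most a fraction $\lambda/2$ of $\Omega\times\Omega'$ and has $\psi_i(U)\le v_i$. Let $F_i$ be its projection to $\Omega$ and let $A_i=\kappa(U)$. These sets satisfy \eqref{eq:safe}, and they miss at most fractions $\lambda/2$ of $\Omega$ and $\lambda$ of $A$.

\emph{Step 4: narrowing the interval.}
Define constants backwards from $\alpha_j$ by
\[
\lambda_L=\alpha_j,\qquad \lambda_{l-1}=\lambda_l^*\,\gamma_j2^{-l}/\delta\quad(l=L,\dots,1),\qquad \alpha_{j-1}=\lambda_0/\delta .
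\]
Doing so for $j=\delta,\dots,1$ produces finitely many constants, none of which depends on $k$. We now fix $k$ so large that Theorem~\ref{thm:helly} applies to every $\alpha_j$ and every $\lambda_l/2$.

Let $K=\lceil n^\eta\rceil$. For $l=0,\dots,L$ we find a nonempty $\lambda_l$-safe interval of length at most $K^{L-l}$ in which high indices have density at least $\gamma_j2^{-l}$. For $l=0$ take $[M]$. Given such an interval $A$ for $l-1$, split it into at most $K$ pieces of length at most $K^{L-l}$. Choose the first piece that passes the $\lambda_l$-test and has the required density.

To see that such a piece exists, take the sets $A_i,F_i$ that make $A$ safe. Call a piece \emph{spoiled} if, for some $i$, more than a fraction $\lambda_l^*$ of it lies outside $A_i$. The spoiled pieces have total length at most
\[
\delta\lambda_{l-1}|A|/\lambda_l^*=\gamma_j2^{-l}|A| .
\]
The other pieces therefore contain at least $\gamma_j2^{-l}|A|$ high indices, so one of them has the required density. It is $\lambda_l^*$-safe because $\lambda_{l-1}\le\lambda_l^*$, and thus it passes the test.

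For $l=L$ we obtain the desired index $a$. We set $S_j=S^a$ and $R_j=R^a$.

\emph{Step 5: implementation.}
Node $a$ stores $R^a$ and $S^a$, and node $i\le\delta$ stores $R_i$ and $S_i$. For each subcube $C\subseteq\Omega$ of dimension $\rho$, form a batch containing $S_1,\dots,S_{j-1}$ and the blocks $G_u$ with $u\in C$. One batch has $N^\sigma w=O(n^{4\eta})$ block slots, and all batches together have $\binom k\rho Nw=O(n)$. The $M$ sets of Step~2 are queries in these batches.

All tests of one narrowing step share the same block slots. A local tuple of $\Omega\times\Omega'$ lies in a subcube $C\times C'$, where $C$ and $C'$ have the same $\rho$ free coordinates. For each piece and each $i<j$, we put the corresponding query in the batch of $C$, and add $\delta^2$ slots for its sets $S^{\kappa(u,u')}$. The number of queries is
\[
O\big(KN'(NN')^{\delta\sigma}\big)=O(n^{5\eta/2})\ \text{ per batch},\qquad
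O\big(K(NN')^{1+\delta\sigma}\big)=O(n^{1-\eta/2})\ \text{ in total}.
\]
Every batch thus has $O(n^{4\eta})$ slots, which is at most $n^{1/\delta}$ for large $n$. So Lemma~\ref{lem:batch} applies. The meaning of a slot follows from its number by arithmetic on $O(\log n)$ bits.

We assign one node to each of the at most $\delta K$ pairs of a piece and an index $i$. It reads $R_i$, whose value is $v_i$, and counts the witnesses of its queries that have larger value. Ranking the $R^a$, counting high indices in each piece, and publishing verdicts and choices each take one sweep. There are $\delta$ stages with $L$ narrowing steps each, so $O(1)$ sweeps suffice. The last one publishes $R=R_\delta$.
\end{proof}

\subsection{Sweeping constraints consensus algorithm}

Proposition~\ref{prop:select} has only constant accuracy. We amplify it for important constraints by copying them along random walks in an expander, a device due to Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}. We use all walks, so no randomness is involved.

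We need the following known fact. There is a constant $d=d(\beta)$ such that, for every perfect square $N$, there is an undirected $d$-regular multigraph on $N$ vertices with two properties:
\begin{enumerate}
\item its edges are given by $d$ permutations, which can be evaluated and inverted with $O(\log N)$ bits of memory;
\item for every set of at most $\beta N$ vertices, at most a fraction $(2\beta)^s$ of the $Nd^s$ walks with $s$ steps stay inside the set.
\end{enumerate}
A constant power of the Margulis--Gabber--Galil graph has these properties~\cite[Theorems~3.6 and~8.2]{HLW}. Since $k$ is even, we can place this graph on $\Omega$.

Each node has a weight $\omega_i\ge1$, which is a power of two. Define
\begin{equation}
\label{eq:s}
W=\sum_i\omega_i,\qquad \bar s=\lfloor\eta\log_dn\rfloor,\qquad s_i=\min\{\lceil n\omega_i/W\rceil,\ \bar s\}.
\end{equation}
A \emph{class} is a maximal set $U$ of nodes with equal weight; let $s$ be their common value of $s_i$. Let $P_U$ be the least multiple of $Nd^s$ that is at least $|U|$. Create $P_U$ \emph{tickets}, and map them cyclically both to $U$ and to the walks with $s$ steps. For each ticket, put the constraint of its node into the block of each of the $s+1$ vertices of its walk. Doing this for all classes gives the \emph{weighted layout}.

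\begin{lemma}[Weighted layout]
\label{lem:layout}
If $W\le n^2$, the weighted layout has width $O(n/N)$ and can be set up in $O(1)$ sweeps. If at most $\beta N$ of its blocks contain a violator of $R$, then
\begin{equation}
\label{eq:gain}
\sum_{i:\ h_i\text{ violates }R}2^{s_i}\omega_i\le 8\beta W .
\end{equation}
\end{lemma}
\begin{proof}
For each $l\in\{0,\dots,s\}$, every vertex is the $l$th vertex of exactly $d^s$ walks. Thus a class occupies $(s+1)P_U/N$ positions in every block. There are $O(\log n)$ classes, $\sum_is_i\le2n$, and $d^{\bar s}\le n^\eta$. Therefore
\[
Nw\le\sum_U(s+1)\big(|U|+Nd^s\big)\le3n+O(n^{1-2\eta}\log^2n)=O(n).
\]

In one sweep, each node learns $W$, the size of its class, and its rank by identifier within the class. In a second sweep, the first node of each class publishes how many positions the class occupies. Each node then knows $w$ and the offset of its class. Within a class, a position of $G_u$ is specified by $l$, a word in $[d]^s$, and a copy number in $[P_U/(Nd^s)]$. Inverting the first $l$ steps from $u$ gives the start of the walk, and hence the ticket and its node. So each node recognizes its positions from $O(\log n)$ bits.

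If $h_i$ violates $R$, the walks of all tickets of $i$ stay among the blocks that contain a violator. Each node of $U$ has at least $P_U/(2|U|)$ tickets. Hence at most a fraction $2(2\beta)^s$ of $U$ holds violators. Since $2^s\cdot2(2\beta)^s\le8\beta$ for $s\ge1$, summing over the classes gives \eqref{eq:gain}.
\end{proof}

The procedure \Solve{} follows Clarkson's scheme~\cite{Clarkson}, except that the multiplier is exponential in the current relative weight, up to the cap $2^{\bar s}$.

\medskip\hrule\smallskip
\noindent\textbf{\texttt{procedure}} \Solve
\begin{algorithmic}[1]
\STATE $\omega_i:=1$ at every node $i$
\LOOP
\STATE set up the weighted layout and compute $R$ by Proposition~\ref{prop:select}
\STATE every node $i$ publishes whether $h_i$ violates $R$
\STATE \textbf{if} there is no violator, \textbf{then return} $B_0\cup R$
\STATE every node $i$ that holds a violator sets $\omega_i:=2^{s_i}\omega_i$
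\ENDLOOP
\end{algorithmic}
\smallskip\hrule\medskip

Proposition~\ref{prop:solve} below and Lemma~\ref{lem:sweep}(i) give a bound
\[
\Lambda(n)=c\,\lceil n/b\rceil(1+\log^*n)
\]
on the number of floodings used by \Solve, where $c\ge1$ is an integer depending only on $\delta$. The full algorithm removes the need to know $n$, $D$ or a common seed. In words, it works as follows.

\begin{quote}
\emph{Sweeping Constraints Consensus:} The nodes run ordinary constraints consensus. They also spread the largest identifier they have heard of, and the seed whose original holder has the largest identifier. Whenever the round number is a power of two, they restart \Solve{} with this information and a new guess of the flooding time. Any output of \Solve{} is added to the next local program.
\end{quote}

In the pseudo-code, $\B{i}$ starts as the seed of node $i$ if it has one, and otherwise as a minimal subset of $\{h_i\}$ with the same value. The estimate $m^{[i]}$ of $n$ starts as $i$.

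\medskip\hrule\smallskip
\noindent\textbf{\texttt{Algorithm:}} Sweeping Constraints Consensus, round $t$ at node $i$
\begin{algorithmic}[1]
\IF{$t$ is a power of two}
\STATE restart \Solve{} with copies of $m^{[i]}$ and of the current seed, using $\widehat D=\lfloor t/\Lambda(m^{[i]})\rfloor$ rounds per flooding
\ENDIF
\STATE send $\B{i}$, $m^{[i]}$, the seed with its holder's identifier, and the current slots of \Solve
\STATE update $m^{[i]}$ and the seed from the incoming messages
\STATE advance \Solve{} by one round; $Y:=$ its output, or $\emptyset$ if there is none
\STATE $H_{\rm tmp}:=\{h_i\}\cup\B{i}\cup Y\cup\bigcup_{j:(j,i)\in\GG(t)}\B{j}$
\STATE \textbf{if} $\phi(H_{\rm tmp})>\phi(\B{i})$, \textbf{then} $\B{i}:=$ a basis of $H_{\rm tmp}$
\end{algorithmic}
\smallskip\hrule\medskip

A node suspends \Solve{} until the next restart if it has no seed, if $\widehat D=0$, or if inconsistent data make the next operation undefined or exceed its memory bound. The basis in the last line is found by any deterministic method.

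\subsection{Algorithm analysis}

\begin{proposition}[Number of sweeps]
\label{prop:solve}
The procedure \Solve{} returns a set of value $\phi(H)$ after $O(\log^*n)$ sweeps.
\end{proposition}
\begin{proof}
If $R$ has no violator, then $\phi(B_0\cup R)=\phi(H)$ by Lemma~\ref{lem:derived}(i). Fix a witness $B^*$ of $H$. If $R$ has a violator, then it has one in $B^*$, since otherwise $\psi(R)=\psi(R\cup B^*)=\psi(H)$.

Choose a constant integer $c_1$ with $2^{c_1\bar s}>n$ for all large $n$, and put $r=\log^*n+c_1$. By \eqref{eq:gain}, a weight update multiplies $W$ by at most $1+1/(4\delta)$. So, inductively, during the first $2\delta r$ updates,
\[
W\le ne^{r/2}\le n2^r\le n^2 .
\]
In particular, Lemma~\ref{lem:layout} applies and each iteration takes $O(1)$ sweeps.

Suppose that $2\delta r$ updates occur. Then some $h_i\in B^*$ has its weight increased at least $2r$ times. Let $y=\omega_i/2^r$, so that
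\[
y\le n\omega_i/W\le n\qquad\text{and}\qquad s_i\ge\min\{y,\bar s\}.
\]
After the first $r$ increases, $y\ge1$. While $1\le y<\bar s$, an increase replaces $y$ by at least $2^y$. Hence $y\ge\bar s$ after $\log^*n$ further increases. Each of the next $c_1$ increases multiplies $y$ by $2^{\bar s}$, so that $y>n$ after $2r$ increases in all. This is a contradiction.
\end{proof}

\begin{theorem}[Correctness and time complexity of sweeping constraints consensus]
\label{thm:main}
Let $(H,\phi)$ have combinatorial dimension at most $\delta$, and let $b\ge1$ be an integer. Assume that the network is jointly strongly connected and that some node holds a seed. Then:
\begin{enumerate}
\item at every node, $\phi(\B{i})$ is non-decreasing in time;
\item in finite time every $\B{i}$ becomes a constant solution of $(H,\phi)$; if the solution is unique, all nodes hold it;
\item if $D$ is a flooding time, the completion time is $O(\lceil n/b\rceil D\log^*n)$;
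\item in round $t$, each memory and each message holds $O(b\delta)$ constraints and $O(b\log n+\log t)$ further bits.
\end{enumerate}
\end{theorem}
\begin{proof}
A candidate changes only when its value increases, which proves (i).

Even with wrong estimates, \Solve{} handles only constraints from $H$. So the candidates are minimal subsets of $H$, and they are eventually constant. The edges that occur infinitely often form a strongly connected digraph. Along such an edge $(j,i)$, the final candidates satisfy
\[
\phi(\B{j})\le\phi(\B{i}\cup\B{j})=\phi(\B{i}).
\]
Thus all final values are equal, and they exceed $-\infty$ because of the seed. By locality, $\B{i}$, $\B{i}\cup\B{j}$ and $\B{j}$ have the same violators. Hence all final candidates have the same violators. Since $h_i$ does not violate $\B{i}$, there are none, and the common value is $\phi(H)$. This proves (ii).

For (iii), let $t$ be the least power of two greater than $\Lambda(n)D$. At the start of round $t$, all nodes have $m^{[i]}=n$ and the same seed. They choose the same $\widehat D\ge D$, which is again a flooding time. By Lemma~\ref{lem:sweep}(i) and Proposition~\ref{prop:solve}, \Solve{} runs correctly and ends within $\Lambda(n)\widehat D\le t$ rounds. Every node then has $\phi(H_{\rm tmp})=\phi(H)$. The completion time is therefore less than $2t\le4\Lambda(n)D$.

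For (iv), a node stores its constraint, its candidate, two seeds, the round counter and $O(b)$ slots. Within \Solve{} it also stores at most one pair $(R^a,S^a)$, one pair $(R_i,S_i)$, one set for comparison, one tuple from a batch, and $O(\log n)$ bits.
\end{proof}

Pipelining removes the factor $D$ on fixed undirected graphs. These include all three graph families simulated in~\cite{NB}.

\begin{theorem}[Time-independent undirected networks]
\label{thm:static}
On a connected time-independent undirected graph in which some node holds a seed, $(H,\phi)$ can be solved deterministically in $O(n\log^*n)$ rounds. Memories and messages hold $O(\delta)$ constraints and $O(\log n)$ bits, and all nodes halt.
\end{theorem}
\begin{proof}
Node $1$ builds a breadth-first tree, collects $n$ and a seed by convergecast, and broadcasts them. This takes $O(n)$ rounds~\cite{Lynch}. Each message names the parent of its sender, so no list of children has to be stored. Now run \Solve{} using Lemma~\ref{lem:sweep}(ii), and let each node take a basis of the output.
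\end{proof}

A small polynomial memory removes the factor $\log^*n$.

\begin{theorem}[Linear time with larger memory]
\label{thm:memory}
Fix $\varepsilon\in(0,1]$. If each node may store $O(n^\varepsilon)$ additional records, the completion times in Theorems~\ref{thm:main} and~\ref{thm:static} can be reduced to $O(\lceil n/b\rceil D)$ and $O(n)$, with the same message sizes. The constants depend on $\delta$ and $\varepsilon$.
\end{theorem}
\begin{proof}
Take $L=\lceil5\delta/\varepsilon\rceil$, and replace \eqref{eq:s} by $s_i=\bar s$ for all $i$. Inequality \eqref{eq:gain} still holds. Every increase now multiplies a weight by $2^{\bar s}$, so the proof of Proposition~\ref{prop:solve} works with $r=c_1$ and gives $O(1)$ iterations.

The width becomes $O((n/N)\log n)$. Each batch still has $O(n^{4\eta})$ slots, but the block slots no longer fit on one tape. Replace them by $n$ slots at the head of the tape, in which node $i$ publishes $h_i$ and the $O(\log n)$ bits that determine its positions. There are at most $n$ batches, and so $O(n^{1+4\eta\delta})=O(n^{1+\varepsilon})$ tuples of slots within batches. Divide these tuples evenly among the nodes. Each node keeps the constraints that fill its tuples, and submits to each query the best of its tuples contained in that query. The tape has $O(n)$ slots, and each result slot again receives a witness of its query.
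\end{proof}

\section{A lower bound for deterministic algorithms}
\label{sec:lower}

A \emph{constraint-exchange algorithm} treats constraints as indivisible objects labeled by their indices. A node can evaluate $\phi$ on any set of constraints that it owns or has received, and has no other access to $\phi$. A message contains at most $b$ constraints held by its sender, and an arbitrary string of bits. Memory and computation are unlimited, and the nodes may know the whole graph sequence. The algorithms of~\cite{NB} and of this paper are of this type.

The proof below makes every transmitted constraint as useless as possible. The idea resembles the row-by-row adversary for grids in~\cite[Lemma~2]{SZZ}.

\begin{theorem}[Linear lower bound]
\label{thm:lower}
For all $n\ge4$ and $D\ge3$ there is a network with flooding time $D$ that has the following property. For every deterministic constraint-exchange algorithm there is an abstract program of combinatorial dimension $2$, with all values above $-\infty$, on which no node holds a solution before round
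\[
(D-2)\lfloor n/2\rfloor/(2b).
\]
For $D=3$ the network is time-independent and undirected.
\end{theorem}
\begin{proof}
Split the nodes into two sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Connect each side by a permanent undirected star. Join the two centers by an undirected bridge that is present in the rounds divisible by $D-2$. Then $D$ is a flooding time.

First, we define a program for each permutation $\pi$ of $[n]$. Identify $h_i$ with $i$, and order pairs of integers lexicographically. If $G$ lies within one side, put $\phi(G)=(0,\max G)$, where $\max\emptyset=0$. Otherwise put
\[
\phi(G)=\max\{(\pi(x),y):\ x,y\in G\text{ lie on opposite sides and }\pi(x)<\pi(y)\}.
\]
This map is monotone, and every value is attained by a subset of at most two elements. For locality, we check that the value of a set determines its violators. The empty set is violated by all constraints. A nonempty set of value $(0,y)$ is violated by the larger indices on the side of $y$ and by the whole other side. If $G$ has value $(\pi(x),y)$, then $x$ maximizes $\pi$ among the elements of $G$ on its side. So $h$ violates $G$ exactly when $\pi(h)>\pi(x)$ and, in addition, either $h$ is on the side of $x$ or $h>y$.

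Second, we choose $\pi$ during the execution. When a constraint crosses the bridge for the first time, it receives the least unused number. In a set held by a node, every pair of constraints from opposite sides contains one that has crossed. Constraints not yet numbered will receive larger numbers. Thus every value that a node can request is already determined.

Finally, suppose that by the end of round $t$ only $\ell<\lfloor n/2\rfloor$ constraints have crossed. Complete $\pi$ arbitrarily. Since the algorithm is deterministic, the execution so far is its execution on the resulting program. Both sides contain a constraint numbered above $\ell$, so the first coordinate of $\phi(H)$ exceeds $\ell$. For every set held by a node, that coordinate is at most $\ell$. Hence no node holds a solution. The claim follows from $\ell\le2bt/(D-2)$.
\end{proof}

By fixing the random bits, the theorem also covers randomized algorithms whose time bound holds for every outcome. It concerns oracle access to $\phi$, and does not apply to algorithms that inspect the coefficients of a linear program.

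\section{Conclusions}

For every fixed combinatorial dimension, we have lowered the worst-case guarantee for distributed abstract optimization from $O(n^\delta)$ to $O(n\log^*n)$ floodings, while keeping $O(\delta)$ constraints per node and per message. Deterministic algorithms with such messages need $\Omega(n)$ floodings, and this order is attained with memory for $n^\varepsilon$ constraints.

We leave open (i) whether the factor $\log^*n$ is necessary with bounded memory, (ii) whether the same bound can be reached with violation tests and basis computations alone, and (iii) whether Theorem~\ref{thm:static} extends to all strongly connected digraphs. A practical algorithm would also require a much better dependence on $\delta$.

\end{document}
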